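# The Optimal Dimension of Set-Dependent Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregation predicts choice by combining $\ell$ item scores through a fixed mechanism. The guarantees of Ambrus and Rozen, and of Rosenfeld, Oshiba and Singer, assign a separate block of scores to each violation or violating region. The number of violations they cover is therefore linear in $\ell$.

We show that scores can be shared between unrelated violations. For every monotone, scale-invariant mechanism with a triple basis, $O_r(K^{1-1/r})$ scores suffice to predict optimally on any $K$ sets of at most $r$ items, while keeping the predictions of a base score on all other sets. Thus $\ell$ scores cover order $\ell^{r/(r-1)}$ violations. This is optimal up to a constant for one explicit mechanism, and up to a logarithm for every piecewise polynomial mechanism. We also determine the trade-off between dimension and network width, up to logarithms, and the approximation rate for smooth choice probabilities.

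## 1 Introduction

What people pick depends on what else they are offered. A predictor that maximizes a single item score cannot capture this. If it selects an item from a set, it selects that item from every subset containing it. This property is the *independence of irrelevant alternatives* (IIA). Aggregation avoids it by using several scores whose contributions vary with the set. We ask how many scores are needed.

An example consists of a finite *choice set* $s\subseteq\mathcal X$ and a choice $y\in s$, drawn from a distribution $D$. Departures from IIA are recorded as follows.

**Definition 1 (Violation [1, 2]).** Given a choice function $c$, a set $s$ is *violating* if $c(s')\in s\setminus\{c(s)\}$ for some $s'\supset s$. We write $V$ for the violating sets and $U$ for the others.

The main theorem of Rosenfeld, Oshiba and Singer [2] concerns a class $\mathcal G$ of aggregators of $\ell$ scores, each a small network over a base class $\mathcal F$. A score $f$ *separates* $s$ if it ranks all of $s$ above all of $\mathcal X\setminus s$, and $\Omega_f$ denotes the violating sets that $f$ separates. Their bound on the best achievable risk is

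$$
\varepsilon^*(\mathcal G)\le p_U\,\varepsilon^*(\mathcal F|U)+\sum_{f\in F}p_{\Omega_f}\,\varepsilon^*(\mathcal F|\Omega_f)+p_{V\setminus\Omega_F}. \tag{1}
$$

Here $F\subseteq\mathcal F$ has at most $(\ell-1)/5$ members, $\Omega_F=\bigcup_{f\in F}\Omega_f$, $p_A=\Pr(s\in A)$, and $\varepsilon^*(\mathcal F|A)$ is the best risk of $\mathcal F$ conditional on $s\in A$.

The sets separated by one score are nested. If choice sets have at most $n$ items, (1) therefore covers at most $n(\ell-1)/5$ violating sets and charges error one to the rest. We show that this linear count is far from the truth.

- **A superlinear guarantee.** For fixed $n$, aggregation attains the Bayes risk on any family of order $\ell^{n/(n-1)}$ sets, at no cost elsewhere. The sets need not be separable.
- **A dimension–width trade-off.** Score networks of width $W$ cover order $\min\{\ell^{n/(n-1)},\,\ell W/\log^2W\}$ sets. Constant width already gives (1) for large $\ell$.
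- **Matching lower bounds.** The first term is optimal up to a constant, and the second up to logarithms.
- **Rates for continuous items.** For $\beta$-Hölder choice probabilities on $[0,1]^d$, the excess risk is of order $\ell^{-\beta/(d(n-1))}$. In this setting every region in (1) has probability zero.

**Paper organization.** After discussing earlier work, we define the model in Sec. 2 and state our results in Sec. 3. Sec. 4 concludes. The proofs are in Appendices A–C.

### 1.1 Related material

The closest results are (1) and the theorem of Ambrus and Rozen [1] on which it builds. Ambrus and Rozen introduced triple bases, and showed that $1+5K$ unrestricted utilities generically rationalize a choice function with $K$ maximal violations. We use their triple bases, together with the idea from [2] of implementing them by networks. We do not use (1) itself.

Other context-dependent models rely on pairwise or higher-order interactions [3, 4, 5], or on circuits of logit units [6]. For instance, under two geometric conditions, [6] fits any choices on $K$ sets with $K^2+K+3$ units. These results concern other architectures and do not bound the dimension needed by a fixed aggregation mechanism.

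Saving one factor of the number of items is familiar in dense problems. McGarvey [7] realized any tournament on $N$ items with $O(N^2)$ voters. Stearns [8] reduced this to $O(N)$, and Erdős and Moser [9] to $O(N/\log N)$. Related savings occur for sign rank [10] and tensor product approximation [11]. Our setting adds three difficulties: the family may be sparse and irregular, the mechanism is arbitrary, and every set outside the family must keep its prediction.

Our upper bound borrows the isolation technique of Valiant and Vazirani [12], greedy decision lists [13], and random colorings [14]. Our lower bounds use standard sign-pattern counting [10, 15, 16, 17].

## 2 Model

A *mechanism* is a function $M(t,S)$ of a finite multiset $S$ of reals and an element $t\in S$. Scores $f_1,\dots,f_\ell$ define an *aggregator of dimension $\ell$*:

$$
g(x,s)=\sum_{i=1}^{\ell}M\big(f_i(x),f_i(s)\big),\qquad x\in s,
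$$

where $f_i(s)$ is the multiset of values of $f_i$ on $s$.

A function *selects* $x$ from $s$ if $x$ is its unique maximizer on $s$. Its risk is the probability that it does not select $y$, so ties count as errors. We write $\varepsilon^*$ for the infimum of the risk over a class, $\varepsilon^{\rm B}$ for the Bayes risk, and $\varepsilon^{\rm B}(A)$ for the Bayes risk conditional on $s\in A$. Logarithms written $\log$ are to base two.

### 2.1 Mechanisms

**Definition 2.** A mechanism is *admissible with basis size $k$* if it has the following properties.

1. **Monotonicity.** $M(t,S)>M(t',S)$ whenever $t>t'$ belong to $S$.
2. **Scale invariance.** $M(\alpha t,\alpha S)=\Phi(\alpha)M(t,S)$ for $\alpha>0$, where $\Phi$ maps $(0,\infty)$ onto itself.
3. **Triple basis.** There are $u_1,\dots,u_k:\{1,2,3\}\to\mathbb R$ and $\gamma>0$ such that, for every finite $s$ and every labeling $\tau:s\to\{1,2,3\}$, the aggregator of the scores $u_i\circ\tau$ equals
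$$\gamma\,\mathbf 1\{\tau(x)=1\}\,\mathbf 1\{3\notin\tau(s)\}$$
plus a term independent of $x$.

When $M$ ignores multiplicities, property 3 only needs checking on three items, and is exactly the triple basis of [1]. Generically $k\le5$ there.

Two admissible examples, verified in Appendix A.1, are

$$
M_{\rm range}(t,S)=t\,(\max S-\min S),\qquad M_{\rm geo}(t,S)=t|t|+t\prod_{a\in S}|a|^{1/|S|}.
$$

We call $M$ *piecewise polynomial* if, for each $r$, there are finitely many polynomials in $(a_1,\dots,a_r)$ such that every $M(a_j,\{a_1,\dots,a_r\})$ is a polynomial wherever their signs are fixed. Examples are $M_{\rm range}$ and the kinked-linear loss-aversion mechanisms.

### 2.2 Score functions

As in [2], scores are networks over base scores. Let $\sigma(t)=\min\{1,\max\{0,t\}\}$. The class $\mathcal F_W$ consists of $\mathcal F$ and all functions

$$
x\mapsto\alpha_0+\sum_{j=1}^W\alpha_j\,\sigma\big(\mu_jb_j(x)+\nu_j\big),\qquad b_j\in\mathcal F.
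$$

The class $\mathcal F_\infty$ consists of all measurable scores, corresponding to the unrestricted utilities of [1]. We write $\mathcal G_{\ell,W}$ for the aggregators of dimension $\ell$ over $\mathcal F_W$.

In place of separation, we only need to recognize single items.

**Definition 3.** $\mathcal F$ *resolves* an item $z$ if there is $b_z\in\mathcal F$ such that, almost surely, $b_z(x)\ne b_z(z)$ for all $x\in s\setminus\{z\}$.

If $\mathcal X\subseteq\mathbb R^d$ and $\mathcal F$ contains the linear functions, every item is resolved under every distribution. Indeed, a Gaussian linear function works almost surely for each fixed $s$, and Fubini's theorem applies.

## 3 Theoretical Analysis

### 3.1 Approximation Error

Our main result replaces the separable regions of (1) by an arbitrary family, and pays sublinearly for its size.

**Theorem 1.** *For each $r\ge2$ there is a constant $C_r=r^{O(r)}$ with the following property. Let $M$ be admissible with basis size $k$, and let $D$ be any distribution. Let $H$ be a family of $K$ sets of at most $r$ items each, whose items are resolved by $\mathcal F$. If $W\ge4r$ and*

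$$
\ell\ \ge\ 1+C_r\,k\left(K^{1-1/r}+\frac{K\log^2W}{W}\right), \tag{2}
$$

*then*

$$
\varepsilon^*(\mathcal G_{\ell,W})\ \le\ p_H\,\varepsilon^{\rm B}(H)+p_{H^c}\,\varepsilon^*(\mathcal F|H^c). \tag{3}
$$

*For $W=\infty$, the last term of (2) and the resolution assumption are dropped.*

There is no restriction on the number of items or on the sizes of sets outside $H$.

For $H\subseteq V$, the last term of (3) is at most $p_U\varepsilon^*(\mathcal F|U)+p_{V\setminus H}$. Solving (2) for $K$ gives a bound in the form of (1).

**Corollary 1.** *Suppose choice sets have at most $n$ items, $\mathcal F$ resolves every item, $n,\ell\ge2$ and $W\ge4n$. There is $\eta_n>0$, depending only on $n$, such that every $H\subseteq V$ with*

$$
|H|\le\eta_n\min\left\{\Big(\frac\ell k\Big)^{n/(n-1)},\ \frac{\ell\,W}{k\log^2W}\right\}
$$

*satisfies*

$$
\varepsilon^*(\mathcal G_{\ell,W})\le p_U\,\varepsilon^*(\mathcal F|U)+p_H\,\varepsilon^{\rm B}(H)+p_{V\setminus H}.
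$$

Once $\ell$ and $W$ exceed constants depending on $n$ and $k$, we may take $H=\Omega_F$. This yields (1) for $\mathcal G_{\ell,W}$, since no predictor beats the Bayes risk. As $W$ grows, the coverage exceeds that of (1) by a factor of order $\ell^{1/(n-1)}$.

The same construction improves the bound of [1] for violations of bounded size. Call $A$ *critical* if $c(A\cup\{z\})\in A\setminus\{c(A)\}$ for some item $z$. Such sets are violations of the maximal kind counted there.

**Corollary 2.** *Let $c$ be a choice function on the nonempty subsets of a finite set. If $c$ has $K$ critical sets, each of at most $r$ items, then every admissible mechanism realizes $c$ exactly with $1+O_r(kK^{1-1/r})$ utilities.*

The proof of Theorem 1 rests on a combinatorial fact. Every family of $K$ sets of size $r$ has a subfamily of order at least $K^{1/r}$ that is cut out by a product of item sets, and in which each member has a private item. A few triple bases decide this whole subfamily, because each member's choice can be stored in the scores of its private item. We remove the subfamily and repeat.

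### 3.2 Lower Bounds

Both terms of (2) are needed. In the next theorem, the right side of (3) is zero when $H$ is the support of the distribution.

**Theorem 2.** *Let $\mathcal X$ be infinite and $r,K\ge2$. In each case below there is a distribution, uniform on $K$ sets of size $r$ and with deterministic choices, for which $\varepsilon^*(\mathcal G_{\ell,W})\ge1/4$. The constant $\eta>0$ depends only on $M$ and $r$.*

- *(a) $M=M_{\rm geo}$, $W=\infty$, and $\ell\le\eta K^{1-1/r}$.*
- *(b) $M$ is piecewise polynomial, $W=\infty$, and $\ell\le\eta K^{1-1/r}/\log K$.*
- *(c) $M$ is piecewise polynomial, $\mathcal F$ is the linear class on $\mathcal X\subseteq\mathbb R^d$, and $\ell\le\eta K/(dW\log K)$.*

By (a), the first term of (2) has the best possible order for the class of admissible mechanisms. By (c), a polynomial gain over (1) requires the score networks to grow.

Some dependence on the set size is also unavoidable.

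**Proposition 1.** *There is an admissible mechanism, ignoring multiplicities and with $k=5$, such that for every $J$ some instance on $2J+1$ items has the following properties. Exactly $J$ sets deviate from a ranking. The right side of (1) is zero with a single region. Yet $\varepsilon^*(\mathcal G_{\ell,\infty})>0$ whenever $\ell<J/3$.*

In particular, (1) as stated cannot hold for all such mechanisms uniformly in $n$. This is why we recover it only for $\ell$ large in terms of $n$.

### 3.3 Smooth Choice Probabilities

With continuous items, a finite family of sets typically has probability zero. We can instead apply the construction to cells of items.

Fix $n\ge2$ and $0<\beta\le1$. Let $\mathcal D_\beta$ be the class of distributions in which $s$ consists of $n$ independent uniform points of $[0,1]^d$ and the choice probabilities satisfy

$$
\big|P_{\{x_1,\dots,x_n\}}(x_i)-P_{\{x'_1,\dots,x'_n\}}(x'_i)\big|\le\max_j\|x_j-x'_j\|_\infty^\beta .
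$$

Let $E(\ell)=\sup_{D\in\mathcal D_\beta}\big(\varepsilon^*(\mathcal G_{\ell,\infty})-\varepsilon^{\rm B}\big)$.

**Theorem 3.** *Put $a=\beta/(d(n-1))$. Every admissible mechanism has $E(\ell)=O(\ell^{-a})$. For $M_{\rm geo}$, $E(\ell)=\Theta(\ell^{-a})$. Every piecewise polynomial mechanism has $E(\ell)=\Omega((\ell\log\ell)^{-a})$. The constants depend only on $M,n,d$.*

Spending one block of scores on each tuple of cells would give only the exponent $\beta/(dn)$.

## 4 Conclusions

For violations of size at most $r$, the capacity of aggregation grows as $\ell^{r/(r-1)}$. A monotone, scale-invariant mechanism needs only a triple basis to reach this capacity, and no piecewise polynomial mechanism exceeds the exponent.

The gain is asymptotic, since our constant is $r^{O(r)}$, and the correct dependence on $r$ remains open. So do the logarithmic factors in the width trade-off and for particular mechanisms such as $M_{\rm range}$.

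## Appendix A: Approximation Error

In this appendix $m\ge2$, and $O_m(\cdot)$ hides a factor $m^{O(m)}$. Functions of $(x,s)$ are evaluated only at $x\in s$.

### A.1 Definitions and lemmas

**The two examples.** Both mechanisms are monotone and scale-invariant with $\Phi(\alpha)=\alpha^2$.

For $M_{\rm range}$, following [1], take the vectors
$$(0,2,1),\quad(1,2,0),\quad(0,1,2),\quad(2,0,2),\quad(2,0,0).$$
If all three labels occur, every range is $2$ and every item gets $10$. If exactly two labels $i,j$ occur, the gap between them is $\sum_u(u(i)-u(j))|u(i)-u(j)|$. This equals $2$ for $(1,2)$ and $0$ for $(1,3)$ and $(2,3)$.

For $M_{\rm geo}$, take $u_1=(1,-1,0)$, $u_2=\frac12(-1,1,1)$ and $u_3=\frac12(-1,1,-1)$. The first contributes $u_1(\tau(x))(1+\mathbf 1\{3\notin\tau(s)\})$. The other two contribute $(u_2+u_3)(\tau(x))=-u_1(\tau(x))$. So property 3 holds with $\gamma=2$.

**Atoms.** For $P\subseteq A\subseteq\mathcal X$, the *atom* with *support* $A$ is
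$$a_{P,A}(x,s)=\mathbf 1\{x\in P\}\,\mathbf 1\{s\subseteq A\}.$$
A function has *cost* $L$ if it is a real linear combination of at most $L$ atoms.

**Lemma 1 (Implementation).** *Up to a term depending only on $s$, a function of cost $L$ is an aggregator of dimension $kL$. Each score is constant outside the support of one atom.*

*Proof.* Label $P$, $A\setminus P$ and $\mathcal X\setminus A$ by $1$, $2$ and $3$. The triple basis gives $\gamma a_{P,A}$, and scale invariance gives every positive multiple. Negative multiples follow from $-a_{P,A}=a_{A\setminus P,A}-\mathbf 1\{s\subseteq A\}$. Concatenate the scores of the different atoms. Unused dimensions can be filled with constant scores, which contribute equally to all items. ∎

**Boxes.** A *box* $B=(B_1,\dots,B_m)$ is a tuple of disjoint finite sets. A set $s$ *fills* $B$ if it lies in their union and meets each of them. By inclusion–exclusion, the indicator of this event is

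$$
\chi_B(s)=\sum_{I\subseteq[m]}(-1)^{m-|I|}\,\mathbf 1\Big\{s\subseteq\bigcup_{i\in I}B_i\Big\}.
$$

If $\phi$ takes values in $\{0,\dots,2^t-1\}$, expanding it in binary shows that

$$
\phi(x)\chi_B(s)\ \text{ has cost }\ t\,2^m, \tag{4}
$$

with all supports inside the union of $B$.

Let $R$ be a family of $m$-element sets. A box $(Z,C_2,\dots,C_m)$ is *private* for $R$ if each $z\in Z$ belongs to exactly one member $s_z$ of $R$ that fills the box. The sets $s_z$ are then distinct, and they are the only members of $R$ filling the box. The *height* of the box is $\max_i|C_i|$.

The next lemma is the main step. Its factor $\log^2(2h)$ will pay for the cost of using the box.

**Lemma 2 (Large private boxes).** *For every finite nonempty family $R$ of $m$-element sets, there are $h\ge1$ and a private box of height at most $h$ with*

$$
|Z|\ \ge\ \frac{|R|^{1/m}\log^2(2h)}{e\,m\,6^m(m+1)^{2m+2}} .
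$$

*Proof.* **Coloring.** Color the items independently and uniformly with $m$ colors. A member of $R$ receives all colors with probability $m!/m^m\ge e^{-m}$. Fix a coloring for which the family $R'$ of such members has $|R'|\ge e^{-m}|R|$. Put $q=|R'|^{1/m}\ge|R|^{1/m}/e$.

**Peeling.** Start with the set $Y$ of all items of $R'$, and write $N=|Y|$ for its current size. While $N>q$ and some item lies in fewer than $q^{m+1}/(4N^2)$ members of $R'$ contained in $Y$, delete that item. The number of members lost is at most

$$
\frac{q^{m+1}}4\sum_{N>q}N^{-2}\le\frac{q^m}2 .
$$

So at least $q^m/2$ members survive. A set of at most $q$ items contains at most $(q/m)^m\le q^m/4$ members of $R'$. Hence the process ends with $N=vq$ for some $v>1$, and every remaining item has degree at least $q^{m+1}/(4N^2)$.

**Sampling.** Let $Y_1,\dots,Y_m$ be the color classes of $Y$, with $Y_1$ the largest. For $z\in Y_1$, a uniform tuple from $Y_2\times\dots\times Y_m$ completes $z$ to a member of $R'$ with probability at least
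$$\frac{q^{m+1}}{4N^{m+1}}=\frac1{4v^{m+1}}.$$
Draw $h=\lceil4v^{m+1}\rceil$ independent tuples, and let $C_i\subseteq Y_i$ be the set of their entries of color $i$.

Define the *link* of $z$ as the set of tuples in $C_2\times\dots\times C_m$ that complete $z$ to a member of $R$. Each link is nonempty with probability at least $1-1/e>1/2$. Fix an outcome in which the set $Z\subseteq Y_1$ of items with nonempty link has $|Z|\ge qv/(2m)$.

**Isolation.** Put $\Lambda=\log(2h)$. For $i=2,\dots,m$ in turn, shrink $C_i$ and $Z$ as follows.

Let $a_z\in[1,h]$ be the number of items of $C_i$ that occur in the current link of $z$. For some integer $j\ge1$, at least $|Z|/\Lambda$ items satisfy $2^{j-1}\le a_z<2^j$. Keep each element of $C_i$ independently with probability $p=2^{-j}$. For each such $z$, exactly one of its $a_z$ items is kept with probability

$$
a_zp(1-p)^{a_z-1}\ge\tfrac12(1-p)^{1/p-1}\ge\frac1{2e}>\frac16 .
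$$

Fix an outcome in which this happens for at least $|Z|/(6\Lambda)$ items, and retain only those in $Z$. Each retained link is nonempty, and its tuples agree in color $i$. Later steps preserve this agreement.

At the end, every retained link is a single tuple. The box is therefore private, and
$$|Z|\ge \frac{qv}{2m(6\Lambda)^{m-1}}.$$
Finally, using $\log t\le t$,

$$
\Lambda\le\log(10v^{m+1})\le(m+1)\log(3v)\le(m+1)^2(3v)^{1/(m+1)}.
$$

Thus $v\ge\Lambda^{m+1}/(3(m+1)^{2m+2})$. Substituting this bound proves the lemma. ∎

From now on the items under consideration carry a strict total order $\succ$, and $\operatorname{top}(s)$ is the highest item of $s$.

**Lemma 3 (Box rules).** *Let $B=(Z,C_2,\dots,C_m)$ be a private box of height at most $h$, and prescribe $c(s_z)\in s_z$ for each $z\in Z$. There is a function of cost $O_m(\log^2(2h))$, with supports in the union of $B$, that*

1. *vanishes on every set that does not fill $B$;*
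2. *selects $c(s_z)$ from each $s_z$;*
3. *selects $\operatorname{top}(s)$ from every other $m$-element set $s$ that fills $B$.*

*Proof.* We combine a mismatch count, a rank, and the prescribed choices.

Give the items of each $C_i$ distinct binary codes of length $\lceil\log h\rceil$. For each $i\ge2$, bit position $j$ and $b\in\{0,1\}$, form a sub-box $B^{i,j,b}$ by two restrictions:

- keep in $Z$ those $z$ for which the item of $s_z\cap C_i$ has $j$-th bit $b$;
- keep in $C_i$ the items with $j$-th bit $1-b$.

Put $\Delta(s)=\sum_{i,j,b}\chi_{B^{i,j,b}}(s)$. If an $m$-element set $s$ fills $B$ and contains $z\in Z$, then $\Delta(s)$ counts the code bits in which $s$ and $s_z$ differ. It is zero if $s=s_z$ and at least one otherwise.

Next, let $C=\bigcup_iC_i$ and
$$\rho(x)=2\,|\{y\in C:x\succ y\}|+\mathbf 1\{x\in C\}.$$
This is an integer in $[0,2mh]$. If $x\succ x'$ and at least one of the two lies in $C$, then $\rho(x)>\rho(x')$. Hence $\rho$ selects the top item from every $m$-element set filling $B$.

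Finally, write $B_1=Z$ and $B_i=C_i$ for $i\ge2$. Let $Z_i=\{z:c(s_z)\in B_i\}$ and
$$T(x,s)=\sum_{i=1}^m\mathbf 1\{x\in B_i\}\,\chi_{(Z_i,C_2,\dots,C_m)}(s).$$
On $m$-element sets, $T$ takes values in $\{0,1\}$. On $s_z$ it is the indicator of $c(s_z)$.

The required function is $2\rho(x)\Delta(s)+T(x,s)$. Property 1 holds because a set filling a sub-box fills $B$. Property 2 holds because $\Delta(s_z)=0$. In property 3, the first term favors the top item by at least $2$, which $T$ cannot reverse. The cost follows from (4). ∎

A box rule may act arbitrarily on sets with more than $m$ items. The next lemma protects those sets.

**Lemma 4 (Guards).** *Let $A$ be finite with $|A|\ge2$. There is a function of cost $O_m(\log^2|A|)$, with supports in $A$, that selects $\operatorname{top}(s)$ if $s\subseteq A$ and $|s|>m$, and vanishes on all other sets.*

*Proof.* Take $\lceil(m+1)e^{m+1}\ln|A|\rceil$ independent uniform colorings of $A$ with $m+1$ colors. A fixed $(m+1)$-element subset receives all colors in none of them with probability at most $|A|^{-(m+1)}$. There are fewer than $|A|^{m+1}$ such subsets. So we can fix colorings in which each of them receives all colors at least once.

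View these colorings as boxes $B^1,B^2,\dots$. Then $\sum_j\chi_{B^j}(s)$ is positive exactly when $s\subseteq A$ and $|s|>m$. Multiply this sum by the rank of $x$ in $A$, counted from the bottom, and apply (4). ∎

### A.2 Proof of Theorem 1

We first prove a version that involves neither a mechanism nor a distribution.

**Lemma 5 (Correction).** *Let $H$ be a family of $K\ge1$ sets with sizes in $[2,r]$ and prescribed choices $c(s)\in s$. Let $\succ$ order their union $\mathcal X_H$, and let $w\ge1$ be an integer. There is a function $G$ of cost*

$$
O_r\Big(K^{1-1/r}+\frac Kw\log^2(2w)\Big),
$$

*whose supports are subsets of $\mathcal X_H$ of size at most $2rw$, such that:*

1. *$G$ selects $c(s)$ from every $s\in H$;*
2. *for every $s\notin H$, either $G$ vanishes on $s$, or $s\subseteq\mathcal X_H$ and $G$ selects $\operatorname{top}(s)$.*

*For $w=K$ the cost is $O_r(K^{1-1/r})$.*

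*Proof.* The last assertion follows from the general bound, since $\log^2(2K)=O(\sqrt K)$. It also covers $w>K$, so assume $w\le K$.

**Construction.** We build a list of functions in phases $m=r,r-1,\dots,2$. Phase $m$ starts with the family $R$ of $m$-element members of $H$. While $R$ is nonempty, do the following.

1. Take a private box for $R$ from Lemma 2.
2. If $|Z|>w$, truncate $Z$ to $w$ items. In either case, delete from each $C_i$ the items that lie in no $s_z$ with $z\in Z$. The box remains private, and its height is at most $\min\{h,w\}$.
3. Append its rule from Lemma 3 to the list, and remove the sets $s_z$, $z\in Z$, from $R$.

Divide the rules of the phase into consecutive batches, closing a batch as soon as it has removed at least $w$ sets. There are at most $K/w+1\le2K/w$ batches. Each removes fewer than $2w$ sets, so the union $A$ of its boxes has at most $2mw$ items. Immediately before each batch, insert the guard of Lemma 4 for $A$ and $m$.

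**Cost.** A phase has at most $K/w$ truncated boxes and at most $2K/w$ guards. Each costs $O_m(\log^2(2w))$.

By Lemmas 2 and 3, an untruncated box costs $O_m(|Z|\,|R|^{-1/m})$, where $R$ is the family just before that step. The step lowers $|R|$ by $|Z|$, and
$$|Z|\,|R|^{-1/m}\le\sum_{j=|R|-|Z|+1}^{|R|}j^{-1/m}.$$
The ranges of summation for different steps are disjoint, and $\sum_{j\le K}j^{-1/m}\le2K^{1-1/m}$. Summing over the phases gives the stated cost.

**Correctness.** We examine the first function in the list that does not vanish identically on $s$.

Suppose $s\in H$ has size $m$. All functions of earlier phases, and all guards of phase $m$, vanish on $s$ because $s$ is too small. A box rule of phase $m$ that precedes the removal of $s$ also vanishes on it, since every member of $R$ filling a box is removed with that box. So the first nonvanishing function is the rule that removes $s$, and it selects $c(s)$.

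Suppose $s\notin H$ and some function does not vanish on it. Then $s\subseteq\mathcal X_H$. If the first such function is a guard, it selects $\operatorname{top}(s)$. If it is a box rule of phase $m$, then $s$ fills the box, so $|s|\ge m$. The guard of that batch vanished on $s$, so $|s|=m$. By Lemma 3 the rule selects $\operatorname{top}(s)$.

Write the list as $G_1,G_2,\dots$ and put $G=\sum_j\epsilon^jG_j$. There are finitely many subsets of $\mathcal X_H$. For small $\epsilon>0$, the first nonvanishing function therefore determines the selection on each of them. ∎

*Proof of Theorem 1.* Fix $f_0\in\mathcal F$. For $s\in H$, let $c(s)$ be a most probable choice, taken arbitrarily if $s$ has probability zero. Singletons are always predicted correctly, so we omit them from the construction. If no sets remain, take $G=0$.

Otherwise, order $\mathcal X_H$ consistently with $f_0$ and apply Lemma 5. Use $w=\lfloor W/(4r)\rfloor$, or $w=K$ if $W=\infty$. Consider

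$$
g(x,s)=\lambda G(x,s)+M\big(f_0(x),f_0(s)\big).
$$

For large $\lambda$, this selects $c(s)$ from each of the finitely many sets in $H$.

Now let $s\notin H$, and suppose $f_0$ selects $x$ from $s$. By Lemma 5, $x$ maximizes $G$. By monotonicity, it uniquely maximizes the second term. Hence $g$ selects $x$. The risk of $g$ is therefore at most

$$
p_H\,\varepsilon^{\rm B}(H)+\Pr(s\notin H,\ f_0\text{ does not select }y). \tag{5}
$$

For finite $W$ we have $w\ge W/(8r)$ and $2w\le W$. So, for a suitable $C_r$, Lemma 1 and (2) give an aggregator of dimension $\ell$ with the same selections as $g$. If $W=\infty$, it already lies in $\mathcal G_{\ell,W}$.

For finite $W$, each score other than $f_0$ has the form $\alpha_0+\sum_{z\in A}\alpha_z\mathbf 1\{x=z\}$ with $|A|\le2rw\le W/2$. Put $\delta_z(x)=b_z(x)-b_z(z)$, and replace each indicator by

$$
\sigma\big(t\,\delta_z(x)+1\big)-\sigma\big(t\,\delta_z(x)\big).
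$$

The resulting scores lie in $\mathcal F_W$. The replacement equals $1$ at $x=z$, and equals $0$ when $|\delta_z(x)|\ge1/t$. By resolution, for almost every $s$ the new scores agree with the old ones on $s$ once $t$ is large. By dominated convergence, their risk tends to that of $g$.

Thus $\varepsilon^*(\mathcal G_{\ell,W})$ is at most (5). Taking the infimum over $f_0$ gives (3). ∎

### A.3 Comparison with the linear bounds

*Proof of Corollary 2.* Put $X_1=\mathcal X$, $x_i=c(X_i)$ and $X_{i+1}=X_i\setminus\{x_i\}$. Order the items by $x_1\succ x_2\succ\cdots$.

Suppose $c(s)\ne\operatorname{top}(s)=x_i$. Choose $A$ maximal subject to $s\subseteq A\subseteq X_i$ and $c(A)\ne x_i$. Then $A\ne X_i$, and any $z\in X_i\setminus A$ satisfies $c(A\cup\{z\})=x_i\in A$. So $A$ is critical.

Every set that deviates from the order is therefore contained in a critical set. There are at most $2^rK$ deviating sets, each of at most $r$ items. Apply the construction of Theorem 1 to them with the choices $c$, with $W=\infty$, and with $f_0(x_i)=-i$. ∎

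*Proof of Proposition 1.* Let $M(t,S)=M_{\rm range}(t,S)$ if $S$ has at most three distinct values, and $M(t,S)=t|t|$ otherwise. This mechanism is admissible, with the basis of $M_{\rm range}$.

List the items as $x_0,z_1,y_1,\dots,z_J,y_J$. Let $s_j$ and $t_j$ be the initial segments ending at $z_j$ and $y_j$. Set $c(s_j)=z_j$, and choose the earliest item from every other set. Let $D$ be uniform on the sets $s_j,t_j$, with choices given by $c$, and let $\mathcal F$ contain all scores.

Each $s_j$ is violating, because $c(t_j)=x_0$. No $t_j$ is violating, because its supersets choose $x_0$ or an item outside $t_j$. A score that decreases along the list separates every $s_j$ and is correct on every $t_j$. An increasing score is correct on every $s_j$. So the right side of (1) is zero with one region.

A score $f$ contributes the same amounts to the items of $s_j$ in both $s_j$ and $t_j$, unless it takes at most three values on $s_j$ and a new value at $y_j$. For a given $f$, this exception occurs for at most three indices $j$. If $J>3\ell$, some index is exceptional for no score. The aggregator then compares $x_0$ and $z_j$ identically in $s_j$ and $t_j$, and errs on one of the two sets. ∎

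## Appendix B: Lower Bounds

We use Warren's theorem [15] in the form given in [16]: if $m\ge p$, then $m$ polynomials of degree at most $\delta$ in $p$ real variables have at most $(8e\delta m/p)^p$ sign vectors in $\{-,0,+\}^m$. Adding $p$ dummy polynomials gives, for every $m$, the bound

$$
\big(8e\delta(1+m/p)\big)^p. \tag{6}
$$

**Lemma 6.** *Let $H$ be a family of $K\ge2$ sets of size $r\ge2$ whose union has $N$ items. In the settings (a), (b) and (c) of Theorem 2, replace the condition on $\ell$ by, respectively,*

$$
\ell N\le\eta'K,\qquad \ell N\log K\le\eta'K,\qquad \ell dW\log K\le\eta'K .
$$

*If $\eta'=\eta'(M,r)>0$ is small enough, there are choices on $H$ for which every aggregator in $\mathcal G_{\ell,W}$ errs on at least $K/4$ sets.*

*Proof.* Draw the choices independently and uniformly. By Hoeffding's inequality, a fixed predictor is correct on more than $3K/4$ sets with probability at most $e^{-K/8}$.

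The predictions of an aggregator on $H$ are determined by the signs of at most $r^2K$ differences $g(x,s)-g(x',s)$. By a union bound, it suffices to show that the number $Q$ of such sign vectors satisfies $\ln Q<K/8$.

(a) Treat $f_i(x)$, $f_i(x)|f_i(x)|$ and $|f_i(x)|^{1/r}$ as $p=3\ell N$ independent variables. This can only increase $Q$. The differences are polynomials of degree at most $r+1$. With $\xi=p/K\le3\eta'$, (6) gives
$$\ln Q\le K\,\xi\ln\big(8e(r+1)(1+r^2/\xi)\big).$$
This is below $K/8$ for small $\eta'$.

(b) Use the $p=\ell N$ variables $f_i(x)$. The signs of $O(\ell K)$ polynomials of bounded degree determine the piece of $M$ used by each score on each set. Once those signs are fixed, the differences are polynomials of bounded degree. Applying (6) at both stages and multiplying gives $\ln Q=O(\ell N\log K)$.

(c) Every score has the form
$$\langle\theta_0,x\rangle+\alpha_0+\sum_{j\le W}\alpha_j\sigma(\langle\theta_j,x\rangle+\nu_j).$$
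There are $p=\Theta(\ell dW)$ parameters in total. The signs of $2\ell WN\le2\ell WrK$ affine functions of the parameters determine the piece of $\sigma$ used by each unit on each item. Once those signs are fixed, each $f_i(x)$ is a polynomial of degree at most two. Continuing with the two stages of (b) gives $\ln Q=O(\ell dW\log K)$.

In (b) and (c), the bound is again below $K/8$ for small $\eta'$. ∎

*Proof of Theorem 2.* Since $\binom Nr\ge(N/r)^r$, there are $K$ distinct $r$-element sets on at most $\lceil rK^{1/r}\rceil$ items. Apply Lemma 6 to them, with $\eta=\eta'/(2r)$. ∎

## Appendix C: Smooth Choice Probabilities

*Proof of Theorem 3.* Partition $[0,1]^d$ into $N=J^d\ge2n$ cubes of side $1/J$, and let $\pi(x)$ be the cube containing $x$. Regard the cubes as items, and let $H$ be the family of all $K=\binom Nn$ sets of $n$ cubes.

**Upper bound.** For each member of $H$, prescribe the cube whose center is most likely to be chosen among the $n$ centers. Lemma 5 with $w=K$ realizes these choices at cost $O(N^{n-1})$.

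Atoms pull back to atoms, because
$$a_{P,A}(\pi(x),\pi(s))=a_{\pi^{-1}P,\,\pi^{-1}A}(x,s).$$
Lemma 1 therefore gives an aggregator on $[0,1]^d$ of dimension $O(N^{n-1})$.

If the items of $s$ occupy distinct cubes, the Hölder condition shows that the selected item has probability within $2J^{-\beta}$ of the largest. Two items share a cube with probability at most $n^2/N\le n^2J^{-\beta}$. The excess risk is thus $O(J^{-\beta})$. Taking $J$ of order $\ell^{1/(d(n-1))}$ proves the upper bound.

**Lower bound.** Take the least $J$ with $N\ge2n$ for which Lemma 6 applies to $H$. Then $N^{n-1}=O(\ell)$ for $M_{\rm geo}$, and $N^{n-1}=O(\ell\log\ell)$ for a piecewise polynomial mechanism. Let $c$ denote the choices given by that lemma.

If the items of $s$ occupy distinct cubes, let $\psi(s)$ be the $\beta$-th power of their least $\ell_\infty$-distance to a cube boundary, and set

$$
P_s(x)=\frac1n+\frac{\psi(s)}2\Big(\mathbf 1\{\pi(x)=c(\pi(s))\}-\frac1n\Big).
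$$

Otherwise set $\psi(s)=0$ and $P_s(x)=1/n$.

To check the Hölder condition, move each item by at most $\delta$. If no item changes cube, only $\psi$ changes, and by at most $\delta^\beta$. If some item changes cube, then $\psi\le\delta^\beta$ both before and after the move. In either case each probability changes by at most $\delta^\beta$. So this distribution belongs to $\mathcal D_\beta$.

Call the concentric cube of half the side length the *core* of a cube. With probability at least $2^{-dn}n!/n^n$, the items lie in the cores of distinct cubes. On this event, failing to select the prescribed item incurs excess risk at least $\frac12(4J)^{-\beta}$.

Conditional on this event, $s$ can be generated by drawing one uniform point from each of the $N$ cores and then taking a uniform $n$-element subset. For each outcome of the first draw, any aggregator restricts to an aggregator on $N$ items. By the choice of $c$, it fails on at least a quarter of the subsets. Hence

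$$
E(\ell)\ge\frac18\cdot\frac{2^{-dn}\,n!}{n^n}\,(4J)^{-\beta}.
$$

Substituting the two bounds on $N=J^d$ completes the proof. ∎
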